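\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assm}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ws}{w_\star}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\hS}{\widehat\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{One Preconditioner for All Convex Losses:\\ Polylogarithmically Many Passes on Wide Random Data\\ with a Power-Law Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single preconditioner removes the condition number from ridge regression. For other generalized linear models the Hessian changes with the iterate, and the known global iteration bounds are polynomial in a condition number, a radius or the dimension. We identify a property of the data and the preconditioner under which one preconditioner suffices for every convex loss. Roughly, a preconditioner is \emph{hereditary} if it approximates the regularized covariance of every subset of the rows, apart from a few eigenvalues, and no subset is degenerate. Given such a preconditioner, we solve any $l^2$-regularized convex generalized linear model from any starting point. The number of passes over the data is polynomial in the approximation factor and in $\log(np/\epsilon)$, and only a scalar shift of the preconditioner is ever changed.

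The property holds with high probability, with a polylogarithmic factor, for log-concave and other concentrated features whose covariance has a power-law spectrum, provided the dimension $p$ exceeds the sample size $n$ by a polylogarithmic factor. The regularization may then be arbitrarily small, and the losses may be nonsmooth and chosen after seeing the data. For smooth losses, a lower bound on the regularization can replace the conditions on dimension and spectrum. Some such restriction is necessary: on Gaussian data with $n=2p$ and polynomially small regularization, any method that knows the sample covariance and otherwise uses matrix-vector products needs $\Omega(p)$ passes.
\end{abstract}

\section{Introduction}
Ill-conditioning is a solved problem for ridge regression. One sketches the covariance of the data once, and a preconditioned iteration then converges in logarithmically many passes. For logistic regression, support vector machines or robust regression, the curvature depends on the iterate. It may sit on a small set of rows that is not known in advance, and a preconditioner built at the start may bear little resemblance to the Hessian at the optimum.

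The PROMISE methods of Frangella, Rathore, Zhao and Udell \cite{promise} handle this by rebuilding a sketched Hessian from time to time. Their global rate depends on a quadratic regularity ratio, which compares Hessians at different points. That ratio equals one for quadratics, grows polynomially with the inverse regularization for the logistic loss, and is undefined for the hinge loss. Outside the quadratic case, their rates are therefore free of the condition number only near the optimum.

Their experiments show more. Convergence is fast from the start, and on some datasets with rapid spectral decay the first preconditioner never needs to be replaced. They expect a better global theory to require further assumptions, and they point to the uniformity of i.i.d.\ data as a reason for good behavior in practice. This raises a concrete question.
\begin{quote}
\emph{Is there a property of the data under which a single preconditioner gives fast global convergence for every convex loss?}
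\end{quote}

We show that there is. The usual spectral approximation property concerns a \emph{random} subsample of the rows. We ask for a version that holds for \emph{every} subsample, since the loss may place its curvature on any of them. We then give an algorithm that needs nothing else. It makes no assumption on the Hessians of the objective, which need not exist.

\subsection{Problem and method}
We consider generalized linear models (GLMs) of the form
\begin{equation}\label{eq:glm}
\underset{w\in\R^p}{\text{minimize}}\quad F(w):=\frac1n\sum_{i=1}^n\phi_i(a_i^Tw)+\frac\nu2\|w\|^2,
\end{equation}
where each $\phi_i:\R\to\R$ is convex, $\nu>0$, and $a_i^T$ is the $i$th row of $A\in\R^{n\times p}$. Labels are absorbed into the $\phi_i$. Let $\ws$ be the minimizer and let $g_0$ be a subgradient of $F$ at the starting point $w_0$, so that $\|w_0-\ws\|\le\|g_0\|/\nu$. We call $\hat w$ an \emph{$\epsilon$-solution} if
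\[
\|\hat w-\ws\|\le\epsilon\,\|g_0\|/\nu .
\]
If $F$ is smooth with condition number $\kappa$, this gives $F(\hat w)-F(\ws)\le\kappa^2\epsilon^2(F(w_0)-F(\ws))$.

Fix a positive semidefinite (psd) matrix $P$, the preconditioner. A \emph{pass} is one product of $A$, $A^T$ or $P$ with a vector, or one solve with $P+\rho I$ for some $\rho>0$. One eigendecomposition of $P$ serves all shifts, and if $P$ has rank $r$ a pass then costs $O(\mathrm{nnz}(A)+rp)$ operations. A \emph{sweep} does not touch the data. For each $i$, it evaluates the conjugate $\phi_i^*$, or solves a convex problem of minimizing $\phi_i^*$ plus a quadratic over an interval. Arithmetic is exact throughout.

Our method keeps a dual iterate and an ellipsoid containing $\ws$. Each round solves a convex test problem that asks whether many dual coordinates can move at low cost. If they cannot, the dual error is nearly sparse, and we can halve the duality gap. If they can, the test returns accurate estimates of $a_i^T\ws$ for many rows, and a least squares fit to these estimates shrinks the ellipsoid.

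\paragraph{Contributions.}
\begin{enumerate}
\item We define hereditary preconditioners. Given one with parameters $(\chi,\gamma)$, we compute an $\epsilon$-solution of \eqref{eq:glm} in $(\chi\log(np/\epsilon))^{O(\gamma)}$ passes, for all convex losses, all $\nu$ and all $w_0$ (Theorem~\ref{thm:main}).
\item For concentrated features with a power-law spectrum and $p\ge n\,\mathrm{polylog}(np)$, we show that the sample covariance is hereditary with polylogarithmic $\chi$. For smooth losses and $\nu$ not too small, we cover any dimension and any spectrum, and a sketch of the covariance suffices (Theorem~\ref{thm:random}).
\item We prove a lower bound of $\Omega(p)$ passes for Gaussian data with $n=2p$ and polynomially small $\nu$, even when the spectrum follows a power law (Theorem~\ref{thm:lower}).
\end{enumerate}
These are complexity results. The exponents of the logarithms are large, and we do not propose the algorithm for practical use. We also make no new claim about the PROMISE iterations themselves.

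\subsection{Roadmap}
Section~\ref{sec:precond} introduces hereditary preconditioners and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:theory} states and proves the three theorems. Two supporting proofs appear in the appendices.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|x\|_M^2=x^TMx$, and $\dist_M$ for the distance in this norm. Unlabeled norms are Euclidean or operator norms. For $S\subseteq[n]$, $A_S$ consists of the rows in $S$. We set $\hS_S=A_S^TA_S/|S|$ and $\hS=\hS_{[n]}$. Throughout, $\epsilon,\delta\in(0,1/2]$. The letter $C$ denotes constants that may change from line to line. They depend at most on the parameter $\gamma$ below and, where a power law is assumed, on its constants.

\section{Hereditary preconditioners}\label{sec:precond}
\subsection{Definition}
A subsample of $k$ rows can resolve the covariance only down to a regularization level at which the effective dimension is about $k$. We therefore attach one level to each sample size. Positive numbers $\rho_1,\dots,\rho_n$ are \emph{scales of order} $\gamma\ge1$ if
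\begin{equation}\label{eq:scales}
(k/l)^\gamma\le\rho_l/\rho_k\le k/l\qquad\text{for all }k\le l.
\end{equation}
The main example is $\rho_k=k^{-\gamma}$. We write $P_k=P+\rho_kI$.

\begin{definition}[Hereditary preconditioner]\label{def:her}
Let $\chi\ge2$, and fix scales of order $\gamma$. A psd matrix $P\preceq\chi\rho_1I$ is \emph{$(\chi,\gamma)$-hereditary} for $A$ if the following hold for every $k\in[n]$ and every $S\subseteq[n]$ with $|S|=k$.
\begin{enumerate}
\item[(H1)] $(k/\chi)\,I\preceq A_SP_k^{-1}A_S^T\preceq\chi k\,I$.
\item[(H2)] $\hS_S+\rho_kI\succeq P_k/\chi$ on some subspace of codimension at most $\chi$.
\end{enumerate}
\end{definition}

The upper bound in (H1) is equivalent to $\hS_S\preceq\chi P_k$. Together with (H2), it says that every subsample gives a spectral approximation, apart from a few small eigenvalues. Such exceptions must be allowed, since $S$ may consist of the rows that are nearly orthogonal to some direction.

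When $P=\hS$, the diagonal of $A_SP_k^{-1}A_S^T$ holds the ridge leverage scores multiplied by $n$. So (H1) strengthens ridge leverage incoherence to a restricted isometry property. Its lower bound rules out repeated rows, for example.

\begin{lemma}[Stability]\label{lem:transfer}
Let $P$ be $(\chi,\gamma)$-hereditary. Suppose a psd matrix $\tilde P$ satisfies $t^{-1}P_n\preceq\tilde P+\rho_nI\preceq tP_n$ for some $t\ge1$. Then $\tilde P$ is $(2t\chi,\gamma)$-hereditary.
\end{lemma}
\begin{proof}
The comparison persists at every shift $\rho_k\ge\rho_n$, and $\tilde P\preceq tP_n\preceq2t\chi\rho_1I$.
\end{proof}

\subsection{Quality of the covariance on random data}
\begin{assm}[Concentrated features]\label{as:data}
The rows are $a_i=\Sigma^{1/2}x_i$, where the $x_i$ are i.i.d.\ and $\mathbb E\,x_ix_i^T=I$. For some $K\ge1$, every matrix $M$ and every $t\ge0$,
\[
\Pr\big(\,\big|\|Mx_i\|-\|M\|_F\big|>Kt\|M\|\,\big)\le2e^{-t}.
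\]
\end{assm}
This holds with $K=O(1)$ when $x_i$ has independent centered coordinates of bounded sub-Gaussian norm \cite{rv}. It also follows from a Poincar\'e inequality, so it holds for every isotropic log-concave vector with $K=O(\sqrt{\log 2p})$ \cite{klartag}.

Let $\deff(\rho)=\tr\Sigma(\Sigma+\rho I)^{-1}$ be the effective dimension. Put
\[
L_0=\log(en/\delta),\qquad \Xi=C_0K^2L_0^4,
\]
where $C_0$ is a large absolute constant. The extra columns in the next statement will be used to model smoothness of the loss. They are omitted when $\theta=0$.

\begin{proposition}[Random data]\label{prop:random}
Let Assumption~\ref{as:data} hold. Fix $\theta\ge0$, $\chi_0\ge1$, and scales of order $\gamma$ with $\rho_1\ge\|\Sigma\|$. Suppose that for every $k\in[n]$,
\begin{enumerate}
\item[(i)] $\deff(\rho_k)\le k$ and $\theta\le k\rho_k$;
\item[(ii)] $\deff(\rho_k/\chi_0)\ge\Xi k$ or $\theta\ge k\rho_k/\chi_0$.
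\end{enumerate}
Then with probability at least $1-\delta$, the matrix $\hS\oplus0$ is $(\chi,\gamma)$-hereditary for $[A,\ \sqrt\theta I_n]$, with $\chi=\chi_0(CKL_0)^{O(\gamma)}$.
\end{proposition}
The proof is in Appendix~\ref{app:random}. For $\theta=0$, condition (ii) says that the effective dimension keeps growing as the regularization decreases.

\section{Algorithm}\label{sec:alg}
\subsection{Notation in the algorithm}
We divide the objective by $\nu$. Let $\ell_i=\phi_i/(n\nu)$, $G=F/\nu$ and $G_\star=G(\ws)$. The Lagrangian
\[
\mathcal L(w,\alpha)=\alpha^TAw-\sum_i\ell_i^*(\alpha_i)+\tfrac12\|w\|^2
\]
satisfies $\mathcal L(w,\alpha)\le G(w)$. The state consists of a dual vector $\alpha$, an error level $E$, a shift $\rho$, and a nonnegative convex quadratic $q$ that is small at $\ws$. We store the Hessian of $q$ in the form
\begin{equation}\label{eq:form}
\nabla^2q=P/\rho+bI-UU^T,
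\end{equation}
where $b\ge0$ and $U$ has few columns. Define
\[
d_q(\alpha)=\min_w\{\mathcal L(w,\alpha)+q(w)\},\qquad H=I+\nabla^2q,\qquad \bar H=(1+b)I+P/\rho,
\]
and let $c$ be the minimizing $w$. The Woodbury formula gives $H^{-1}=\bar H^{-1}+YY^T$, where $Y$ has as many columns as $U$.

The dual problem, centered at $\alpha$, is to minimize
\[
\Psi(u):=d_q(\alpha)-d_q(\alpha+u)=h(u)+\tfrac12\|A^Tu\|_{H^{-1}}^2 .
\]
Here $h(u)=\sum_ih_i(u_i)$ and $h_i(t)=\ell_i^*(\alpha_i+t)-\ell_i^*(\alpha_i)-t\,a_i^Tc$.

The current \emph{level} $k$ is the least index with $\rho_k\le\rho$. For a large integer $\Lambda$, set
\[
\omega=\sqrt{E\rho_k},\qquad\tau=\frac\omega\Lambda,\qquad D_1=\frac{64E}\tau,\qquad D_2=\frac E{\tau\sqrt{\Lambda k}},
\]
and let $\D=\{u\in\R^n:\|u\|_1\le D_1,\ \|u\|\le D_2\}$. The test problem, which we call the \emph{probe}, is to minimize over $\D\times\D$ the convex function
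\[
\Phi(u^+,u^-)=\tfrac12h(u^+)+\tfrac12h(u^-)+\tfrac12\Big\|A^T\frac{u^++u^-}2\Big\|_{H^{-1}}^2-\tau\mathbf 1^T(u^+-u^-).
\]

\subsection{Probe and cut}
\begin{algorithm}[h]
\caption{Probe and cut}\label{alg:main}
\begin{algorithmic}[1]
\Require starting point $w_0$, preconditioner $P$ with its parameters and scales, tolerances $\epsilon,\delta$
\State Choose $\alpha_i\in\partial\ell_i(a_i^Tw_0)$ with $A^T\alpha+w_0=g_0/\nu$, and set $R_0\gets\|g_0\|/\nu$
\State $E\gets\chi R_0^2$,\quad $\rho\gets\rho_1$,\quad $q(w)\gets\|w+A^T\alpha\|_P^2/(2\rho_1)$
\While{$56E>\epsilon^2R_0^2$}
\State Find $u^+,u^-\in2\D$ with $\Phi(u^+,u^-)\le\min_{\D\times\D}\Phi+E$ \label{ln:probe}
\If{$\Phi(u^+,u^-)>-29E$} \Comment{Halving round}
\State Find $u$ with $\Psi(u)\le\min_{\Lambda^{\gamma-1}\D}\Psi+E$ \label{ln:solve}
\State $\alpha\gets\alpha+u$,\quad $E\gets E/2$,\quad $q\gets q/2$,\quad $\rho\gets2\rho$
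\Else \Comment{Cutting round}
\State $q\gets q+\textsc{Cut}(u^+,u^-)$,\quad $\rho\gets\rho/2$
\EndIf
\EndWhile
\State \Return the minimizer $c$ of $\mathcal L(\cdot,\alpha)+q$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\textsc{Cut}(u^+,u^-)$}\label{alg:cut}
\begin{algorithmic}[1]
\State $\pi\gets u^+-u^-$; let $|\pi|_{(1)}\ge|\pi|_{(2)}\ge\cdots$ be its sorted magnitudes
\State Choose $s>\Lambda k/64$ with $s|\pi|_{(s)}\ge\|\pi\|_1/(2L)$; let $S$ index the $s$ largest magnitudes
\State $y_i\gets[\ell_i^*(\alpha_i+u_i^+)-\ell_i^*(\alpha_i+u_i^-)]/\pi_i$ for $i\in S$ \Comment{Estimates of $a_i^T\ws$}
\State $\mathcal U\gets$ span of $A_Sc-y$ and the $m$ columns of $A_SY$
\State Find $\vartheta\ge0$ with $\sum_{i\in S}\vartheta_i\le4(m+1)$ and $|f_i|\le\vartheta_i\|f\|_1$ for all $f\in\mathcal U$, $i\in S$ \label{ln:lewis}
\State $S'\gets\{i\in S:\vartheta_i\le8(m+1)/s\}$,\quad $\rho'\gets128\rho_k/\Lambda$,\quad $P'\gets P+\rho'I$
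\State $\psi(w)\gets\|A_{S'}w-y_{S'}\|^2/|S'|+\rho'\|w-c\|^2$
\State From $z_0=c$, take $N$ steps $z_{t+1}=z_t-(4\chi P')^{-1}\nabla\psi(z_t)$
\State Draw a standard Gaussian matrix $\Omega\in\R^{p\times(\lfloor\chi\rfloor+2)}$
\State $V\gets\mathrm{range}(J^N\Omega)$, where $J=I-(2\chi P')^{-1}(\hS_{S'}+\rho'I)$
\State \Return the quadratic $w\mapsto\dist_{P'}(w-z_N,V)^2/(2\rho)$
\end{algorithmic}
\end{algorithm}

\paragraph{Explanation of the algorithm.}
The probe splits each dual coordinate in two and rewards their separation. A small reward bounds the $l^1$ norm of the dual error. A large reward shows that many conjugates $\ell_i^*$ are nearly affine over a long interval, and the slope on that interval estimates $a_i^T\ws$.

Algorithm~\ref{alg:cut} discards rows on which the estimate could be a large outlier and fits the rest by least squares. By (H2), the fit locates $\ws$ in all but a few directions. The subspace $V$ captures these directions, and the new quadratic leaves them unconstrained.

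\paragraph{Parameters.}
Let $L=\log(np\chi/(\epsilon\delta))$. We take
\begin{equation}\label{eq:params}
T=2\lceil\log_2(56\chi/\epsilon^2)\rceil+\lceil\gamma\log_2n\rceil,\qquad N=\lceil C_1\chi^2L\rceil,\qquad\Lambda=\lceil C_2(\chi L)^5\rceil,
\end{equation}
where $C_1$ and then $C_2$ are chosen large enough in terms of $\gamma$. Note that $T\le CL$ and $\log(en)\le L$. The algorithm is stopped if it exceeds $T$ rounds or reaches an undefined step. The analysis shows that this happens with probability at most $\delta$.

\section{Related work}\label{sec:related}
\paragraph{Stochastic and second-order methods.}
Katyusha \cite{katyusha} needs $\tilde O(1+\sqrt{\kappa_{\max}/n})$ epochs, where $\kappa_{\max}$ is the largest component smoothness divided by $\nu$. Preconditioned variance reduction removes the condition number for quadratics and near the optimum \cite{promise,svrn}. For the logistic loss with $\|a_i\|\le R$, global methods need $\tilde O(1+R\|\ws\|)$ \cite{marteau} or $\tilde O(1+(R\|\ws\|)^{2/3})$ \cite{ball} linear solves with changing Hessians. Interior point methods for linear programs need a number of reweighted solves of the order of the square root of the rank \cite{ls}. For general convex finite sums with Lipschitz Hessians, recent work gives nearly matching upper and lower bounds that are polynomial in $1/\epsilon$ \cite{tk,zhang}. All of these results allow arbitrary data. We restrict the data, and in return obtain a polylogarithmic bound with a single preconditioner.

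\paragraph{Fixed covariance preconditioners.}
Replacing the Hessian by a multiple of the covariance goes back at least to B\"ohning and Lindsay \cite{bl}; see also \cite{agarwal,yang,gonen}. The linear rates in this line of work depend on a lower bound for $\phi_i''$. Lacotte, Pilanci and Pavone \cite{lacotte} use spectral decay to reduce a smooth GLM to GLMs in fewer variables, which must then be solved by another method.

For Gaussian-like features, Stein's lemma relates the population Hessian to the covariance \cite{erdogdu,ebd}, and gradient descent for well-specified logistic regression converges linearly to a neighborhood of the true parameter \cite{chen}. These are the closest results in spirit. They concern smooth losses and compare the sample with its population. Our bounds concern the exact empirical minimizer and hold for all convex losses at once.

\paragraph{Sources of the techniques.}
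The block argument in Lemma~\ref{lem:rip} comes from compressed sensing \cite{crt}, where restricted eigenvalues are also known to give fast homotopy methods \cite{xz}. The observation that the tail of the spectrum acts as a ridge term is central to benign overfitting \cite{bartlett}. Lemma~\ref{lem:sparse} is a coarse form of an argument of Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{alpt}. Our lower bound is in the spirit of Braverman, Hazan, Simchowitz and Woodworth \cite{bhsw}, who show that the unexplored part of a random matrix is a smaller matrix of the same kind. To our knowledge, the probe and the dichotomy in Lemmas~\ref{lem:narrow} and~\ref{lem:labels} are new.

\section{Theory}\label{sec:theory}
\subsection{Main results}
\begin{theorem}[Global convergence with one preconditioner]\label{thm:main}
Let $P$ be $(\chi,\gamma)$-hereditary for $A$, with known parameters and scales. For all convex $\phi_i:\R\to\R$, all $\nu>0$ and all $w_0$, Algorithm~\ref{alg:main} returns an $\epsilon$-solution with probability at least $1-\delta$. It uses at most
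\[
C\Big(\chi\log\frac{np\chi}{\epsilon\delta}\Big)^{10\gamma+2}
\]
passes. The remaining work is $C(\chi L)^{O(\gamma)}$ sweeps and $C(n+p)(\chi L)^{O(\gamma)}$ arithmetic operations.
\end{theorem}

Neither $\nu$ nor any property of the losses appears in the bound. We now specialize it to random data. We say that $\Sigma$ has a \emph{power-law spectrum} if
\[
c_1j^{-2\beta}\le\lambda_j(\Sigma)\le c_2j^{-2\beta}\qquad(1\le j\le p)
\]
for constants $c_1,c_2>0$ and $\beta>1/2$. A loss is $B$-smooth if its derivative is $B$-Lipschitz. For such losses we allow any psd $P$ with
\begin{equation}\label{eq:sketch}
\tfrac12\big(\hS+\tfrac\nu BI\big)\preceq P+\tfrac\nu BI\preceq2\big(\hS+\tfrac\nu BI\big).
\end{equation}
This is the usual guarantee for a ridge regression preconditioner. A Nystr\"om approximation with rank of the order of the effective dimension provides it \cite{ftu,promise}.

\begin{theorem}[Random features, arbitrary losses]\label{thm:random}
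Let Assumption~\ref{as:data} hold, and put $L_1=\log(np/(\epsilon\delta))$. In each case below, with probability at least $1-\delta$ over $A$, the stated number of passes suffices simultaneously for all losses of the stated class, all $w_0$ and all $\epsilon$. Each run returns an $\epsilon$-solution with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Suppose $\Sigma$ has a power-law spectrum, $p\ge3\Xi n$ and $P=\hS$. Then $(CKL_1)^{O(1)}$ passes suffice for all convex losses and all $\nu>0$.
\item[(b)] Suppose $\Sigma$ has a power-law spectrum, and fix $B$ and $\nu\ge Bp^{1-2\beta}/n$. If $P$ satisfies \eqref{eq:sketch}, then $(CKL_1)^{O(1)}$ passes suffice for all convex $B$-smooth losses.
\item[(c)] Let $\Sigma$ be arbitrary, and fix $B$ and $\nu>0$. If $P$ satisfies \eqref{eq:sketch}, then $\big(CKL_1(1+\frac{B\tr\Sigma}{n\nu})\big)^{O(1)}$ passes suffice for all convex $B$-smooth losses.
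\end{enumerate}
The exponents depend only on $\beta$ in (a) and (b), and the exponent in (c) is absolute. The algorithm is given $K$ and either $(\beta,c_1,c_2)$ or $\tr\Sigma$, as well as $B$ in (b) and (c).
\end{theorem}

Case (a) covers support vector machines, quantile regression and logistic regression with vanishing regularization, under adversarial labels. At the smallest $\nu$ allowed in (b), the bound for Katyusha is at least of order $p^{\beta-1/2}$ epochs. Case (c) is polylogarithmic when the rows are normalized and $\nu$ is of order $1/n$, the scaling used in \cite{promise}. In that regime variance reduction also needs few epochs, and the gain lies in the number of sequential products with the data.

The restrictions on $p$ and $\nu$ cannot both be dropped.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $a\ge0$ and let $p$ be large enough. Let $A$ have $n=2p$ independent $N(0,\Sigma)$ rows, where $p^{-a}I\preceq\Sigma\preceq I$. Take $\phi_i(t)=t^2/2$ for $i<p$, $\phi_p(t)=-t$, and $\phi_i=0$ for $i>p$. Let $w_0=0$, $\nu=p^{-2a-8}$ and $\epsilon=p^{-a-5}$. Consider any randomized algorithm that is given $\Sigma$ and $A^TA$, and otherwise accesses $A$ through at most $p/100$ products with $A$ or $A^T$. It returns an $\epsilon$-solution with probability at most $1/4$.
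\end{theorem}

Theorem~\ref{thm:lower} applies to the identity covariance and to a power law truncated at $p=n/2$. So a well-conditioned covariance does not make a single preconditioner sufficient, and neither does spectral decay alone. Theorem~\ref{thm:random} uses the fact that the spectrum continues below every scale that the loss can reach.

\subsection{Convergence proof}
\subsubsection{Invariants}
Let $j$ be the number of cutting rounds so far. We show that every round starts with $j\le T$ and the following properties.
\begin{enumerate}
\item[(I1)] $q$ is a nonnegative convex quadratic of the form \eqref{eq:form}, where $\rho\ge\rho_n$, $b\le j/T$, and $U$ has $m\le2\chi j$ columns.
\item[(I2)] $q(\ws)\le(1+j/T)E$.
\item[(I3)] $d_q(\alpha)\ge G_\star-26E$.
\end{enumerate}
The lemmas below assume these invariants. We first record two consequences.

Put $\Delta=\ws-c$ and $g_i=\ell_i(a_i^T\ws)+\ell_i^*(\alpha_i)-\alpha_ia_i^T\ws\ge0$. The function $\mathcal L(\cdot,\alpha)+q$ is a quadratic with Hessian $H$ and minimizer $c$. Hence
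\begin{equation}\label{eq:gap}
\sum_ig_i+\tfrac12\|\Delta\|_H^2=G_\star+q(\ws)-d_q(\alpha)\le28E.
\end{equation}

Next, if $k>1$ then $\rho_k\le\rho<\rho_{k-1}\le2^\gamma\rho_k$. If $k=1$ then $P_1/\rho_1\preceq2\chi I$. In both cases,
\begin{equation}\label{eq:compare}
I\preceq H\preceq\bar H\preceq\frac{2P_k}{\rho_k},\qquad\bar H\succeq\frac{P_k}{2^\gamma\chi\rho_k}.
\end{equation}

\subsubsection{Preliminary lemmas}
\begin{lemma}[Nearly sparse vectors]\label{lem:rip}
For all $l\in[n]$ and $u\in\R^n$,
\[
\|A^Tu\|_{P_l^{-1}}\le\sqrt\chi\,\big(\sqrt l\,\|u\|+\|u\|_1\big),\qquad
\|u\|\le\sqrt{\frac\chi l}\,\|A^Tu\|_{P_l^{-1}}+\frac{2\chi}{\sqrt l}\|u\|_1 .
\]
When $l=n$, the last term may be omitted.
\end{lemma}
\begin{proof}
Split $u$ into blocks $u^0,u^1,\dots$ of $l$ coordinates each, in order of decreasing magnitude. Then $\sum_{t\ge1}\|u^t\|\le\|u\|_1/\sqrt l$. By (H1), each block satisfies
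\[
\sqrt{l/\chi}\,\|u^t\|\le\|A^Tu^t\|_{P_l^{-1}}\le\sqrt{\chi l}\,\|u^t\|.
\]
The triangle inequality gives the first claim. It also gives $\|u^0\|\le\sqrt{\chi/l}\,(\|A^Tu\|_{P_l^{-1}}+\sqrt\chi\|u\|_1)$, and adding the other blocks gives the second. If $l=n$ there is only one block.
\end{proof}

Taking $l=k$ and using \eqref{eq:compare}, we obtain for all $u\in\D$
\begin{equation}\label{eq:curv}
\|A^Tu\|_{\bar H^{-1}}^2\le2^\gamma\chi^2\rho_k(65E/\tau)^2\le C\chi^2\Lambda^2E.
\end{equation}
So, apart from a term of rank $m$, the quadratic parts of $\Phi$ and $\Psi$ are not much larger than the accuracy $E$ that we require. This makes both subproblems cheap.

\begin{lemma}[Cost of the subproblems]\label{lem:fw}
Lines~\ref{ln:probe} and~\ref{ln:solve} of Algorithm~\ref{alg:main} can be carried out with $C\chi^2\Lambda^{2\gamma}$ passes, $\Lambda^{O(\gamma)}$ sweeps and $(n+p)\Lambda^{O(\gamma)}$ further operations.
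\end{lemma}
The proof is in Appendix~\ref{app:fw}. The next two lemmas treat the two outcomes of the probe.

\begin{lemma}[A small reward localizes the dual solution]\label{lem:narrow}
In a halving round, $\Lambda^{\gamma-1}\D$ contains a global minimizer of $\Psi$.
\end{lemma}
\begin{proof}
By Fenchel duality, $\Psi$ has a minimizer $u_\star$ and $d_q(\alpha+u_\star)=\min(G+q)$. Since $h$ is convex, \eqref{eq:gap} gives
\begin{equation}\label{eq:dualgap}
\tfrac12\|A^Tu_\star\|_{H^{-1}}^2\le\Psi(0)-\Psi(u_\star)\le28E.
\end{equation}
Let $t\in(0,1]$ be the largest number with $tu_\star\in\D$. Define $v^+=\max(tu_\star,0)$ and $v^-=\min(tu_\star,0)$ coordinatewise. Both lie in $\D$. Since $h_i(0)=0$, we have $h(v^+)+h(v^-)=h(tu_\star)$. Also $\Psi(tu_\star)\le0$ by convexity. The outcome of the probe therefore gives
\[
-30E<\Phi(v^+,v^-)\le\tfrac12\Psi(tu_\star)-\tau t\|u_\star\|_1\le-\tau t\|u_\star\|_1 .
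\]
So $t\|u_\star\|_1<D_1$, and the $l^1$ constraint does not determine $t$. Writing $M=\max(D_2,\|u_\star\|)$, we conclude that $t=D_2/M$ and
\begin{equation}\label{eq:l1}
\|u_\star\|_1\le D_1M/D_2=64\sqrt{\Lambda k}\,M.
\end{equation}

Now apply the second inequality of Lemma~\ref{lem:rip} to $u_\star$ with $l=\min(n,\Lambda^2k)$. Its last term is either absent or at most $128\chi M/\sqrt\Lambda\le M/2$. For its first term, $H\preceq2P_k/\rho_k\preceq2P_l/\rho_l$ and \eqref{eq:dualgap} give $\|A^Tu_\star\|^2_{P_l^{-1}}\le112E/\rho_l$. By \eqref{eq:scales}, $l\rho_l\ge\Lambda^{2-2\gamma}k\rho_k$. Since $D_2^2=\Lambda E/(k\rho_k)$, we obtain
\[
\|u_\star\|\le\sqrt{112\chi/\Lambda}\;\Lambda^{\gamma-1}D_2+M/2\le\tfrac12\Lambda^{\gamma-1}D_2+M/2 .
\]
Hence $M\le\Lambda^{\gamma-1}D_2$, and \eqref{eq:l1} gives $\|u_\star\|_1\le\Lambda^{\gamma-1}D_1$.
\end{proof}

\begin{lemma}[A large reward gives accurate estimates]\label{lem:labels}
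In a cutting round, Algorithm~\ref{alg:cut} is well defined, $|S'|\ge\Lambda k/128$, and
\[
\psi(\ws)\le C\chi^4L^2\omega^2/\Lambda .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a weighted $l^1$ bound.} Define $y_i$ as in Algorithm~\ref{alg:cut} whenever $\pi_i\ne0$, and let $e_i=a_i^T\ws-y_i$. The Fenchel--Young inequality gives
\[
g_i\ge u_i^+a_i^T\Delta-h_i(u_i^+),\qquad g_i\ge u_i^-a_i^T\Delta-h_i(u_i^-).
\]
The right-hand sides differ by $\pi_ie_i$, which we read as zero when $\pi_i=0$. The larger of two numbers is their mean plus half their distance. With $\bar u=(u^++u^-)/2$, \eqref{eq:gap} therefore yields
\begin{align*}
28E&\ge\bar u^TA\Delta+\tfrac12\|\Delta\|_H^2-\tfrac12h(u^+)-\tfrac12h(u^-)+\tfrac12\sum_i|\pi_ie_i|\\
&\ge-\Phi(u^+,u^-)-\tau\|\pi\|_1+\tfrac12\sum_i|\pi_ie_i| .
\end{align*}
The second line uses $\bar u^TA\Delta+\frac12\|\Delta\|_H^2\ge-\frac12\|A^T\bar u\|^2_{H^{-1}}$. As $\Phi(u^+,u^-)\le-29E$, we obtain
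\begin{equation}\label{eq:cert}
\|\pi\|_1\ge E/\tau,\qquad\sum_i|\pi_ie_i|\le2\tau\|\pi\|_1 .
\end{equation}

\emph{Step 2: the weights are spread out.} We have $\|\pi\|\le4D_2\le4\|\pi\|_1/\sqrt{\Lambda k}$. By Cauchy--Schwarz, any set of at most $\Lambda k/64$ coordinates carries at most half of $\|\pi\|_1$. Since $\sum_{s\le n}1/s\le L$, some $s>\Lambda k/64$ satisfies $s|\pi|_{(s)}\ge\|\pi\|_1/(2L)$. For the corresponding set $S$, \eqref{eq:cert} gives
\begin{equation}\label{eq:eS}
\|e_S\|_1\le4\tau Ls.
\end{equation}
The $l^1$ Lewis weights of a subspace $\mathcal U$ sum to $\dim\mathcal U$ and bound $|f_i|/\|f\|_1$ on $\mathcal U$. They can be computed to within a factor of two by $O(\log\log s)$ rounds of leverage score computations on a basis of $\mathcal U$ \cite{cp}. This provides $\vartheta$ in line~\ref{ln:lewis}. By Markov's inequality, $|S'|\ge s/2\ge\Lambda k/128$.

\emph{Step 3: from $l^1$ to $l^2$.} Let $x=\bar H^{-1}H\Delta$. Then $\Delta-x=YY^TH\Delta$, so
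\[
e_S=f+A_Sx\qquad\text{for some }f\in\mathcal U.
\]
Moreover $\|x\|_{\bar H}^2\le\|\Delta\|_H^2\le56E$. By \eqref{eq:compare}, $\chi\|x\|_{P_k}^2\le\zeta^2$, where $\zeta=8\cdot2^{\gamma/2}\chi\omega$.

Let $S_0$ index the $k$ entries of $Ax$ of largest magnitude. By (H1), $\|A_{S_0}x\|^2\le k\zeta^2$, and hence $|a_i^Tx|\le\zeta$ outside $S_0$. It follows that $\|A_Sx\|_1\le2s\zeta$. With \eqref{eq:eS} this gives $\|f\|_1\le3s\zeta$, so $|f_i|\le24(m+1)\zeta$ on $S'$.

Thus $|e_i|\le25(m+1)\zeta$ on $S'\setminus S_0$. Treating $S'\cap S_0$ separately, we find
\[
\sum_{i\in S'}e_i^2\le25(m+1)\zeta\,\|e_S\|_1+Ck(m+1)^2\zeta^2 .
\]
Divide by $|S'|$ and use \eqref{eq:eS} and $m+1\le C\chi L$. The result is at most $C\chi^4L^2\omega^2/\Lambda$. Finally, $\rho'\|\Delta\|^2\le C\omega^2/\Lambda$ by \eqref{eq:gap}.
\end{proof}

\begin{lemma}[The cut is valid]\label{lem:cut}
In a cutting round, $\rho/2\ge\rho_n$. With probability at least $1-\delta/T$ over $\Omega$, the returned quadratic is at most $E/T$ at $\ws$.
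\end{lemma}
\begin{proof}
By \eqref{eq:scales} and Lemma~\ref{lem:labels}, $\rho_n\le\rho_{|S'|}\le\rho'\le\rho_k/2\le\rho/2$.

Let $W=\hS_{S'}+\rho'I$. By (H1), $W\preceq2\chi P'$. By (H2), $W\succeq P'/\chi$ on a subspace of codimension at most $\chi$. The matrix $J$ is self-adjoint for the $P'$ inner product. Its eigenvalues therefore lie in $[0,1)$, and at most $\lfloor\chi\rfloor$ of them exceed $1-1/(2\chi^2)$.

Put $g=\frac12\nabla\psi(\ws)$, so that $\|g\|_{W^{-1}}^2=\psi(\ws)-\min\psi\le\psi(\ws)$. Unrolling the iteration gives
\[
\ws-z_N=J^N\Delta+v,\qquad v=\sum_{t<N}J^t(2\chi P')^{-1}g .
\]
For $\lambda\in(0,1]$ we have $(1-(1-\lambda)^N)^2/\lambda\le N$. Diagonalizing $J$ and applying Lemma~\ref{lem:labels}, we get
\[
\|v\|_{P'}^2\le\frac{N\psi(\ws)}{2\chi}\le\frac{CC_1\chi^5L^3\omega^2}\Lambda\le\frac{\omega^2}{2T}
\]
when $C_2$ is large enough.

It remains to show that $J^N\Delta$ is close to $V$. Put $\kappa'=2\chi n^\gamma$. Then $\|P'\|\le\kappa'\rho_n$, so $P'$ has condition number at most $\kappa'$. Hence the singular values of $J^N$ satisfy $\sigma_{\lfloor\chi\rfloor+1}\le\sqrt{\kappa'}\,e^{-N/(2\chi^2)}$.

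We use \cite[Theorem 1.1]{hmt}. For a $p\times p$ matrix $X$ and a Gaussian $\Omega$ with $r+2\le p$ columns, where $r\ge2$, the orthogonal projector $\Pi$ onto the range of $X\Omega$ satisfies
\[
\mathbb E\|(I-\Pi)X\|\le\big(1+4\sqrt{(r+2)p}\big)\sigma_{r+1}(X)\le5p\,\sigma_{r+1}(X).
\]
If $r+2>p$ the error is zero almost surely. By Markov's inequality and $\|\Delta\|^2\le56E$, with probability at least $1-\delta/T$,
\[
\dist_{P'}(J^N\Delta,V)^2\le56\,(5pT\kappa'/\delta)^2e^{-N/\chi^2}\omega^2\le\frac{\omega^2}{2T}
\]
when $C_1$ is large enough. Therefore $\dist_{P'}(\ws-z_N,V)^2\le2\omega^2/T\le2\rho E/T$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\emph{Initialization.} We have $\mathcal L(w_0,\alpha)=G(w_0)$. The minimum of $\mathcal L(\cdot,\alpha)$ is attained at $-A^T\alpha$ and equals $G(w_0)-R_0^2/2\ge G_\star-R_0^2/2$. This gives (I3). Since $\mathcal L(\ws,\alpha)\le G_\star$, it also gives $\|\ws+A^T\alpha\|\le R_0$. Then (I2) follows from $P\preceq\chi\rho_1I$, and (I1) is immediate.

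\emph{Halving rounds.} Properties (I1) and (I2) are preserved by the rescaling. Let $E$ and $q$ denote the values before the update. By Lemma~\ref{lem:narrow},
\[
d_q(\alpha+u)\ge\min(G+q)-E\ge G_\star-E.
\]
Let $f=\mathcal L(\cdot,\alpha+u)-G_\star$, so that $f(\ws)\le0$ and $f+q\ge-E$. For any $w$, put $w'=\frac34\ws+\frac14w$. The square root of a nonnegative quadratic is convex, so $q(w')\le\frac98q(\ws)+\frac18q(w)$. Hence
\[
-E\le f(w')+q(w')\le\tfrac14f(w)+\tfrac94E+\tfrac18q(w).
\]
Thus $f+q/2\ge-13E$, which is (I3) for the new state.

\emph{Cutting rounds.} The Hessian of the new term is $P/\rho+(\rho'/\rho)I$ minus a psd matrix of rank at most $\lfloor\chi\rfloor+2\le2\chi$. Also $\rho'/\rho\le128/\Lambda\le1/T$. Lemma~\ref{lem:cut} then gives (I1), and gives (I2) except with probability $\delta/T$. Property (I3) persists because $q$ increases.

\emph{Counting.} There are at most $T_1=\lceil\log_2(56\chi/\epsilon^2)\rceil$ halving rounds. Each doubles $\rho$, each cutting round halves it, and $\rho$ never falls below $\rho_n\ge\rho_1n^{-\gamma}$. So there are at most $T_1+\gamma\log_2n$ cutting rounds, and at most $T$ rounds in all.

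By a union bound, the invariants hold throughout with probability at least $1-\delta$. At termination, \eqref{eq:gap} gives $\|c-\ws\|^2\le56E\le\epsilon^2R_0^2$.

In each round, forming $c$, $Y$ and $AY$ takes $O(m+1)$ passes, and a cut takes $O(\chi N)$ more. Both are dominated by Lemma~\ref{lem:fw}. The total is $CT\chi^2\Lambda^{2\gamma}\le C(\chi L)^{10\gamma+2}$ passes. All other linear algebra involves matrices with $O(\chi L)$ columns. \qed

\subsection{Random data: Proof of Theorem~\ref{thm:random}}
\emph{Reduction for smooth losses.} In cases (b) and (c), let $\theta=n\nu/(2B)$. Each $\ell_i^*$ is $2\theta$-strongly convex. So $\ell_i^*(t)-\theta t^2/2$ is the conjugate of a real-valued convex function $\tilde\ell_i$, and
\[
\ell_i(t)=\min_v\{\tilde\ell_i(t+\sqrt\theta\,v)+v^2/2\}.
\]
Hence $\ws$ is the first block of the minimizer of the normalized GLM with losses $\tilde\ell_i$ and data matrix $[A,\sqrt\theta I]$. With $\alpha_i=\ell_i'(a_i^Tw_0)$, this GLM has the subgradient $(g_0/\nu,0)$ at $(w_0,-\sqrt\theta\alpha)$. Its sweeps are sweeps for the original losses.

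We run Algorithm~\ref{alg:main} on this problem with the preconditioner $P\oplus0$. The scales below satisfy $\rho_n\ge\theta/n=\nu/(2B)$. So Lemma~\ref{lem:transfer} passes from $\hS$ to any $P$ satisfying \eqref{eq:sketch} at the cost of a constant factor. In case (a) we take $\theta=0$.

By Theorem~\ref{thm:main}, it now suffices to check the hypotheses of Proposition~\ref{prop:random}.

\emph{Case (c).} Take $\gamma=1$, $\rho_k=(\tr\Sigma+\theta)/k$ and $\chi_0=1+\tr\Sigma/\theta$. Then (i) follows from $\deff(\rho)\le\tr\Sigma/\rho$, and the second alternative in (ii) holds.

\emph{Cases (a) and (b).} Take $\gamma=2\beta$ and $\rho_k=C_3k^{-\gamma}+\theta/k$. These are scales of order $\gamma$. Comparison with an integral gives $\deff(\rho)\le C\rho^{-1/\gamma}$. So (i) and $\rho_1\ge\|\Sigma\|$ hold when $C_3$ is large.

Let $\chi_0=C_4\Xi^\gamma$ with $C_4$ large, and consider any $k$ with $\theta<k\rho_k/\chi_0$. Then $\rho_k\le2C_3k^{-\gamma}$. We claim that $p\ge3\Xi k$. In (a) this is assumed. In (b) it follows from
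\[
p^{1-\gamma}/2\le\theta<2C_3k^{1-\gamma}/\chi_0 .
\]
So $\Sigma$ has at least $2\Xi k$ eigenvalues of size at least $c_1(3\Xi k)^{-\gamma}\ge\rho_k/\chi_0$. Each contributes at least $1/2$ to $\deff(\rho_k/\chi_0)$, which proves (ii). \qed

\subsection{Lower bound: Proof of Theorem~\ref{thm:lower}}
Let $S=[p-1]$. Let $\mathcal R\subset\R^{2p}$ be the range of $A$, and let $\mathcal T=\{z\in\R^{2p}:z_S=0\}$, which has dimension $p+1$. Almost surely, $\ker A_S$ is spanned by a unit vector $x$, and $\mathcal R\cap\mathcal T$ is spanned by $y=Ax/\|Ax\|$.

\emph{Step 1: a solution reveals $y$.} We have $\ws=(A_S^TA_S+n\nu I)^{-1}a_p$. If $\sigma$ is the least nonzero singular value of $A_S$, then
\[
\|n\nu\ws-(x^Ta_p)x\|\le n\nu\|a_p\|/\sigma^2.
\]
With probability $1-o(1)$ we have $\|A\|\le p$, $|x^Ta_p|\ge p^{-a/2-1}$ and $\sigma\ge p^{-a/2-1}$. The second bound holds because $x$ is independent of $a_p$. The third holds because the least singular value of a $p\times p$ standard Gaussian matrix is below $t/\sqrt p$ with probability $O(t)$ \cite{edelman}.

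On this event $\|g_0\|\le p/n$, so any $\epsilon$-solution $\hat w$ satisfies
\[
\|n\nu A\hat w-(x^Ta_p)Ax\|\le\epsilon p^2+2\nu p^{a+5}=3p^{-a-3}.
\]
On the other hand, $\|(x^Ta_p)Ax\|\ge(x^Ta_p)^2\ge p^{-a-2}$. So the line through $A\hat w$ makes an angle $o(1)$ with $y$. We charge one more product for computing $A\hat w$.

\emph{Step 2: reduction to projections.} Write $A=Q(A^TA)^{1/2}$. The factor $Q$ is independent of $A^TA$, its range $\mathcal R$ is uniformly distributed, and given $\mathcal R$ it is a uniformly random isometry from $\R^p$ onto $\mathcal R$.

We can sample $Q$ lazily, using one application of the projector $\Pi_{\mathcal R}$ per product. To apply $Q$ to a new direction, project a Gaussian vector onto $\mathcal R$ and orthonormalize it against the images already assigned. To apply $Q^T$ to $z$, compute $\Pi_{\mathcal R}z$ and give its new component a uniformly random preimage among the unassigned directions.

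It therefore suffices to prove the following. After $t\le p/100+1$ adaptive queries to $\Pi_{\mathcal R}$, the span $\mathcal K_+$ of the answers satisfies $\|\Pi_{\mathcal K_+}y\|^2\ge1/2$ with probability at most $1/5$.

\emph{Step 3: each query reveals little.} Fix the randomness of the algorithm and of the simulation. After $j$ queries $v_1,\dots,v_j$, let $\mathcal K_+$ be spanned by the vectors $\Pi_{\mathcal R}v_i$, and let $\mathcal K_-$ be spanned by the vectors $v_i-\Pi_{\mathcal R}v_i$. Put $\mathcal W_j=(\mathcal K_+\oplus\mathcal K_-)^\perp$. The projector is known on $\mathcal W_j^\perp$, so we may assume that $v_{j+1}$ is a unit vector in $\mathcal W_j$.

By induction and rotation invariance, given the history, $\mathcal R=\mathcal K_+\oplus\mathcal R_j$. Here $\mathcal R_j$ is a uniformly random subspace of dimension $p-j$ in $\mathcal W_j$, and $\dim\mathcal W_j=2(p-j)$.

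Let $y_j=\Pi_{\mathcal W_j}y$ and $\mathcal T_j=\Pi_{\mathcal W_j}(\mathcal T\cap\mathcal K_-^\perp)$. Then $\mathcal R_j\cap\mathcal T_j$ is spanned by $y_j$. We have $y_j\neq0$ exactly when $\mathcal T\cap\mathcal K_+=\{0\}$. Both this event and $\mathcal T_j$ are determined by the history, and on this event $\dim\mathcal T_j\ge p+1-j\ge p/2$.

The law of $\mathcal R_j$ is invariant under rotations of $\mathcal T_j$, so the line through $y_j$ is uniform in $\mathcal T_j$. Since $\|y_j\|\le1$, it follows that $\mathbb E\langle y_j,v_{j+1}\rangle^2\le2/p$.

The answers are mutually orthogonal. After $t$ queries we therefore have
\[
\|\Pi_{\mathcal K_+}y\|^2=\sum_{j<t}\frac{\langle y_j,v_{j+1}\rangle^2}{\|\Pi_{\mathcal R_j}v_{j+1}\|^2}.
\]
Each denominator has the law $\mathrm{Beta}(\frac{p-j}2,\frac{p-j}2)$, so all of them exceed $1/4$ with probability $1-o(1)$. By Markov's inequality, the sum reaches $1/2$ with probability at most $16t/p+o(1)\le1/5$. \qed

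\section{Conclusion}
A hereditary preconditioner extends the global guarantee for ridge regression to every convex GLM, at the cost of a factor polynomial in $\chi$ and in logarithms. The condition does not involve the loss. It holds with polylogarithmic $\chi$ for wide, concentrated data with a power-law spectrum. On tall Gaussian data with small regularization, no preconditioner computed from the covariance gives such a bound.

We leave open whether a simple iteration attains the same guarantee with a small exponent. We also do not know whether a weaker condition could cover sparse data or kernel matrices of low-dimensional inputs.

\appendix
\section{Proof of Lemma~\ref{lem:fw}}\label{app:fw}
Both subproblems ask us to minimize
\[
\Theta(z)=g(z)+\tfrac12\|M_1z\|^2+\tfrac12\|M_2z\|^2
\]
over a set $\mathcal Z$, which is $\D\times\D$ or $\Lambda^{\gamma-1}\D$. The function $g$ is separable, closed and convex, with $g(0)=0$. The maps are $M_1=\bar H^{-1/2}A^T$ and $M_2=Y^TA^T$; for the probe, both are composed with averaging. A product with $M_1^TM_1$ costs $O(1)$ passes, and $M_2$ is an explicit matrix with $m$ rows. By \eqref{eq:curv}, $\|M_1z\|^2\le W_0:=C\chi^2\Lambda^{2\gamma}E$ on $\mathcal Z$. Let $\Theta_\star=\min_{\mathcal Z}\Theta$.

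\emph{Outer iteration.} We use the conditional gradient method \cite{jaggi}, starting from $z_0=0$. Let
\[
f_t(s)=g(s)+\langle M_1^TM_1z_t,s\rangle+\tfrac12\|M_2s\|^2 .
\]
Suppose we can find $s_t\in2\mathcal Z$ with $f_t(s_t)\le\min_{\mathcal Z}f_t+E/2$. Set $z_{t+1}=(1-\eta_t)z_t+\eta_ts_t$, where $\eta_t=2/(t+2)$. All iterates lie in $2\mathcal Z$, and convexity gives
\[
\Theta(z_{t+1})-\Theta_\star\le(1-\eta_t)(\Theta(z_t)-\Theta_\star)+\eta_tE/2+8\eta_t^2W_0 .
\]
By induction, $\Theta(z_t)-\Theta_\star\le E/2+32W_0/(t+2)$ for $t\ge1$. So $C\chi^2\Lambda^{2\gamma}$ iterations suffice.

\emph{Finding $s_t$ without passes.} Write $\mathcal Z=\{s:c_j(s)\le0\text{ for all }j\}$. There are at most four constraints, each of the form $\|\cdot\|^2/(\text{radius})^2-1$ or $\|\cdot\|_1/(\text{radius})-1$. Let $\mathcal B\supseteq\mathcal Z$ be the cube whose half-width is the $l^2$ radius.

By (H1), $\|A\|^2\le2\chi^2n^{\gamma+1}\rho_k$. Also $\Psi\ge-28E$, so $h(u)\ge-28E-\frac12\|A^Tu\|^2$. Hence there is $M=E(n\Lambda)^{O(\gamma)}$ such that $f_t\ge E-M$ and $\|M_2s\|^2\le M$ on $\mathcal B$.

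For multipliers $\lambda=(\xi,\mu)$ in the box $\|\xi\|_\infty\le\sqrt M$, $0\le\mu_j\le M$, define
\[
\mathcal M(s,\lambda)=g(s)+\langle M_1^TM_1z_t,s\rangle+\langle\xi,M_2s\rangle-\tfrac12\|\xi\|^2+\sum_j\mu_jc_j(s).
\]
This function is separable and convex in $s$, and concave in $\lambda$. With $O(1)$ sweeps we find a minimizer $s(\lambda)$ over $\mathcal B$, together with the vector $\nabla(\lambda)=\nabla_\lambda\mathcal M(s(\lambda),\lambda)$. After rescaling the box to a unit cube, these vectors have norm at most $E(n\Lambda)^{O(\gamma)}$.

We now use the ellipsoid method with accuracy certificates \cite{nor}. For a vector field bounded by $V_0$ on a cube of dimension $d$, it makes $O(d^2\log(dV_0/E))$ evaluations, with polynomial overhead. It returns points $\lambda^i$ and convex weights $\varpi_i$ such that
\[
\sum_i\varpi_i\langle\nabla(\lambda^i),\lambda-\lambda^i\rangle\le E/2\qquad\text{for all }\lambda\text{ in the cube}.
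\]
Here $d\le m+4$. Put $s_t=\sum_i\varpi_is(\lambda^i)$. By convexity, concavity and weak duality, $\mathcal M(s_t,\lambda)\le\min_{\mathcal Z}f_t+E/2$ for all $\lambda$. Maximizing over $\lambda$ gives
\[
f_t(s_t)+M\sum_j\max(c_j(s_t),0)\le\min_{\mathcal Z}f_t+E/2\le E/2 .
\]
So $s_t$ has the required value. Since $f_t(s_t)\ge E-M$, every $c_j(s_t)$ is at most one, and hence $s_t\in2\mathcal Z$. \qed

\section{Proof of Proposition~\ref{prop:random}}\label{app:random}
\begin{lemma}[Sparse combinations of whitened rows]\label{lem:sparse}
Fix $\rho>0$. Let $d=\deff(\rho)$ and $\eta_k=CKL_0^2\sqrt k$, where $C$ is a large absolute constant. With probability at least $1-\delta/(8n)$, for all $k$ and all $S$ with $|S|=k$,
\[
A_S(\Sigma+\rho I)^{-1}A_S^T\preceq(\sqrt d+2\eta_k)^2I .
\]
On the same event, this matrix is at least $(d/2)I$ whenever $d\ge64\eta_k^2$.
\end{lemma}
\begin{proof}
Let $z_i=(\Sigma+\rho I)^{-1/2}a_i=Mx_i$, where $\|M\|\le1$ and $\|M\|_F^2=d$. Write $Zu=\sum_iu_iz_i$, and let $Z_k$ be the maximum of $\|Zu\|$ over $k$-sparse unit vectors. By Assumption~\ref{as:data}, $|\|z_i\|-\sqrt d|\le CKL_0$ for all $i$, except with probability $\delta/(16n)$. Applied to matrices of rank one, the assumption also gives $\mathbb E\exp(|\langle z_i,v\rangle|/(2K))\le5$ for every unit vector $v$.

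Call a unit vector \emph{flat} if its nonzero entries have equal magnitude. Fix a set $I$ of size $s$ and a flat vector $f'$ with at most $s$ nonzero entries, all outside $I$. There are at most $n^s(2n+1)^s$ such pairs. Condition on $Zf'$, and apply the exponential Markov inequality and a union bound. Except with probability $\delta/(16n)$, all such pairs satisfy
\[
\sum_{i\in I}|\langle z_i,Zf'\rangle|\le CKL_0\,s\,\|Zf'\| .
\]
Hence $|\langle Zf,Zf'\rangle|\le CKL_0\sqrt k\,Z_k$ for all flat $k$-sparse vectors $f,f'$ with disjoint supports.

Any vector $u$ is a nonnegative combination of flat vectors supported within its support. The coefficients are $\sqrt j\,(|u|_{(j)}-|u|_{(j+1)})$, and their sum is at most $\sum_j|u|_{(j)}/\sqrt j\le\sqrt{L_0}\,\|u\|$. Let $I$ be a uniformly random subset of $[n]$. For a $k$-sparse unit vector $u$, it follows that
\[
\Big|\sum_{i\ne j}u_iu_j\langle z_i,z_j\rangle\Big|=4\,\big|\mathbb E_I\langle Zu_I,Zu_{I^c}\rangle\big|\le\eta_kZ_k .
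\]
Therefore $Z_k^2\le(\sqrt d+\eta_k)^2+\eta_kZ_k$, which gives $Z_k\le\sqrt d+2\eta_k$. If $\sqrt d\ge8\eta_k$, we also get $\|Zu\|^2\ge(\sqrt d-\eta_k)^2-\eta_kZ_k\ge d/2$.
\end{proof}

Let $A'=[A,\sqrt\theta I]$. We first show that $\Sigma\oplus0$ is hereditary for $A'$, and then pass to $\hS$.

\paragraph{Condition (H1).}
Apply Lemma~\ref{lem:sparse} at the $2n$ shifts $\rho_k$ and $\rho_k/\chi_0$. Choose $C_0$ so that $\Xi k\ge64\eta_k^2$. The matrix in (H1) is
\[
A_S(\Sigma+\rho_kI)^{-1}A_S^T+(\theta/\rho_k)I .
\]
By (i), it is at most $\Xi kI$. Under the second alternative in (ii), it is at least $(k/\chi_0)I$. Under the first, the same lower bound follows from $(\Sigma+\rho_kI)^{-1}\succeq\chi_0^{-1}(\Sigma+\rho_kI/\chi_0)^{-1}$ and the lemma.

\paragraph{Condition (H2).}
Let $r=\lceil C'K^2L_0^2\rceil$ and $\mu=(C''KL_0)^4$, where $C'$ and then $C''$ are large absolute constants. Fix $k$ and let $k'=\max(1,\lfloor k/\mu\rfloor)$. By \eqref{eq:scales}, $\rho_{k'}\le(2\mu)^\gamma\rho_k$.

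Let $\mathcal V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\rho_{k'}$. If $k'=1$ then $\mathcal V=\{0\}$. Otherwise $\dim\mathcal V\le2\deff(\rho_{k'})\le2k/\mu$. Let $\xi_i$ be the projection of $x_i$ onto $\mathcal V$. Except with probability $\delta/(8n)$, we have $\|\xi_i\|\le X:=\sqrt n+CKL_0$ for all $i$.

We claim that, except with a further probability $\delta/(8n)$, every $S$ of size $k$ has the following property:
\begin{equation}\label{eq:few}
\tfrac1k\textstyle\sum_{i\in S}\xi_i\xi_i^T\ \text{ has fewer than $r$ eigenvalues below $1/8$ on }\mathcal V.
\end{equation}
If \eqref{eq:few} fails, there is a map $O:\mathcal V\to\R^r$ with orthonormal rows such that $\frac1k\sum_{i\in S}\|O\xi_i\|^2<r/8$. Then more than $k/2$ indices satisfy $\|O\xi_i\|<\sqrt r/2$.

The set of such maps has a net of mesh $1/(4X)$ in operator norm, of size at most $(1+8X)^{r\dim\mathcal V}\le e^k$. For the nearest net point $O'$, the same indices satisfy $\|O'\xi_i\|<3\sqrt r/4$. For a fixed $O'$, Assumption~\ref{as:data} bounds the probability of this event for one index by
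\[
\varrho=2e^{-\sqrt r/(4K)}\le\delta^2/(500n^3).
\]
So the failure probability is at most $e^k(n\varrho)^{k/2}\le\delta/(8n)$, which proves the claim.

Now fix $S$. Write a vector as $z=(w_1+w_2,v)$, where $w_1\in\mathcal V$ and $w_2\perp\mathcal V$. Restrict to those $z$ for which $\Sigma^{1/2}w_1$ is orthogonal to the exceptional eigenvectors in \eqref{eq:few}. This is a subspace of codimension less than $r$. On it, the upper bound in (H1) gives
\begin{equation}\label{eq:chain}
\begin{aligned}
\|w_1\|_\Sigma^2\le\tfrac8k\|A_Sw_1\|^2&\le\tfrac{16}k\|A'_Sz\|^2+\tfrac{16}k\|A'_S(w_2,v)\|^2\\
&\le\tfrac{16}k\|A'_Sz\|^2+16\,\Xi\big(\|w_2\|_\Sigma^2+\rho_k\|z\|^2\big).
\end{aligned}
\end{equation}
Since $\|w_2\|_\Sigma^2\le(2\mu)^\gamma\rho_k\|z\|^2$, condition (H2) holds with parameter $C\Xi\mu^\gamma$.

\paragraph{The sample covariance.}
Take $k=n$. The upper bound in (H1) gives $\hS\preceq\Xi(\Sigma+\rho_nI)$.

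For the reverse inequality we use a theorem of Oliveira \cite{oliveira}. Suppose $\xi_1,\dots,\xi_n\in\R^D$ are i.i.d., with $\mathbb E\,\xi_i\xi_i^T=I$ and $\mathbb E\langle\xi_i,v\rangle^4\le\mathsf h^2$ for unit vectors $v$. Then, with probability at least $1-\delta'$,
\[
\lambda_{\min}\Big(\frac1n\sum_i\xi_i\xi_i^T\Big)\ge1-C\mathsf h\sqrt{\frac{D+\log(2/\delta')}n}.
\]
Here $\mathsf h\le CK^2$ and $D\le2n/\mu$, and $n\ge\mu$ unless $\mathcal V=\{0\}$. So, except with probability $\delta/4$, there are no exceptional eigenvalues in \eqref{eq:few} for $S=[n]$.

Then \eqref{eq:chain} holds for every $z$ with $v=0$, and it gives $\Sigma+\rho_nI\preceq C\Xi\mu^\gamma(\hS+\rho_nI)$. The failure probabilities sum to less than $\delta$, and Lemma~\ref{lem:transfer} completes the proof. \qed

\end{document}
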